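# Black-Box Reductions from Robust Submodular Partitioning to Approximate Maximization: The Optimal Exponent Is 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained robust submodular partitioning asks for $m$ disjoint feasible blocks whose smallest value is as large as possible. Wang, Zhou, Lavania and Bilmes turn a greedy $\alpha$-approximation for one block into an $\frac{\alpha}{\alpha m+1}$-approximation for $m$ blocks. We determine how much of this loss is necessary for general down-closed constraints. For every fixed $\delta\in(0,1/2)$, large $m$ and $\alpha\le 1-\delta$, no black-box reduction with polynomially many queries beats the ratio $m^{\delta}\sqrt{\alpha/m}$. This holds even if the reduction may have any monotone submodular objective maximized, provided it can evaluate that objective with polynomially many value queries. A short algorithm attains $\Omega(\sqrt{\alpha/m})$ for $\alpha\ge 1/m$, so the exponent $1/2$ is optimal.

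## 1 Introduction

Let $f:2^V\to\mathbb R_{\ge0}$ be normalized, monotone and submodular, with $|V|=n$. Let $\mathcal C\subseteq 2^V$ be down-closed. The constrained robust partition problem is

$$OPT=\max_{\substack{A_1,\dots,A_m\in\mathcal C\\ \text{pairwise disjoint}}}\ \min_{j\in[m]} f(A_j). \tag{1}$$

Elements may be left unallocated. We write $f(S|E)=f(S\cup E)-f(E)$.

Wang et al. [11, Theorem 1] show that if greedy has ratio $\alpha$ for $\max_{S\in\mathcal C}f(S)$, then Min-Block Greedy has ratio $\frac{\alpha}{\alpha m+1}$ for Eq. (1). Their tight example shows that this algorithm can lose a factor $m$. For a matroid, they remove the dependence on $m$ with another algorithm. The general question is how well one can partition under a constraint, given only the ability to maximize under it.

**The model.** A *reduction* knows $m$ and $\alpha$. It has a value oracle for $f$, a membership oracle for $\mathcal C$, and an *$\alpha$-oracle*.

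To call the $\alpha$-oracle, it submits a deterministic program that computes a set function $g$. The program may contain arbitrary data and may query $f$, but not the other two oracles. If $g$ is normalized, monotone and submodular, the oracle returns $S\in\mathcal C$ with $g(S)\ge\alpha\max_{S'\in\mathcal C}g(S')$. Otherwise it returns any feasible set. Its answers may depend on earlier calls.

The reduction has *budget* $Q$ if it makes at most $Q$ queries and each submitted program makes at most $Q$ queries per input. Its running time is unrestricted.

Our main result is the following lower bound.

**Theorem 1 (Black-Box Lower Bound).** *Fix $\delta\in(0,1/2)$, let $m\ge m_0(\delta)$, and let $0<\alpha\le1-\delta$. The following holds for infinitely many $n$. For every randomized reduction with budget $\exp(n^{1/4})$, there are an instance on $n$ elements with $OPT>0$ and an $\alpha$-oracle such that, with probability $1-o(1)$ as $n\to\infty$, the output is infeasible or satisfies*

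$$\frac1m\sum_{j\in[m]}f(A_j)\le m^{\delta}\sqrt{\alpha/m}\cdot OPT. \tag{2}$$

The matching upper bound is much easier.

**Theorem 2 (Threshold Greedy).** *For every down-closed $\mathcal C$ and $\alpha\in(0,1]$, a deterministic polynomial-time reduction achieves ratio $\frac1{64}\min\{\alpha,\sqrt{\alpha/m}\}$.*

**Corollary 1 (Optimal Ratio).** *For $\alpha\ge1/m$ bounded away from $1$, the best ratio of a reduction with polynomial budget is $m^{\pm o(1)}\sqrt{\alpha/m}$. The same holds for the welfare objective $\sum_j f(A_j)$.*

*Proof.* Eq. (2) bounds both objectives, and Theorem 2 matches it for Eq. (1). For welfare, let the optimal blocks have values $v_1\ge\dots\ge v_m$. Some $j$ has $jv_j\ge\sum_i v_i/(1+\ln m)$. Run Theorem 2 with $j$ blocks for every $j\le m$, and keep the best result. □

Thus even a $0.99$-approximation for one block leaves a loss of almost $\sqrt m$ for $m$ blocks. The hard constraints are specially constructed, and $n$ is large relative to $m$. Theorem 1 makes no claim about exact oracles, or about particular classes such as matroids.

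## 2 Related Work

The $1/m$ bound for unconstrained Min-Block Greedy is due to Wei et al. [12]. Constant ratios are known without constraints [3, 6], including $2/5$ by Boehmer [4]. Wang et al. [11] obtain $(1-e^{-1})/5$ for a matroid, and Amanatidis et al. [1] obtain $\Omega(1/p)$ for $p$-systems. Boehmer [4] also bounds the integrality gap of the configuration LP by $5$ under any number of matroid constraints. Theorem 1 shows that no black-box reduction extends these $m$-independent approximation ratios to all down-closed constraints.

Our algorithm adapts the reallocation argument of Ghodsi et al. [6]. Hiding random sets from a value oracle is standard [7, 10], as is hiding feasible sets from a black-box reduction [5].

The closest construction to ours is that of Balcan and Harvey [2]. They build matroids with superpolynomially many low-rank sets whose overlaps are small. We must allow overlaps to be much larger than the ranks. We do this with a signed measure on a product space. The pruning step in Lemma 3 is modeled on Razborov's approximation method [9].

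## A Proofs for the Threshold Greedy Based Algorithm

Delete all elements that are infeasible on their own. Suppose we have a guess $0<\tau\le OPT$, and scale $f$ so that $\tau=1$. Let $\rho=\frac1{32}\min\{\alpha,\sqrt{\alpha/m}\}$.

Give each element with $f(v)\ge\rho$ its own block, until such elements or the blocks run out. Each removed element meets at most one optimal block, as in [11, Lemma 5]. So if $m'$ blocks remain, the remaining ground set $V'$ contains $m'$ disjoint feasible sets of value at least $1$.

```
Algorithm 1: Threshold Greedy
1  Let A_1 = ... = A_m' = ∅ and w = 0;
2  while some block j has w(A_j) < ρ do
3      Let E = ∅ and S = ∅;
4      repeat
5          Let E = E ∪ S, then S = ∅;
6          Let V_E = {v in V' : f(v|E) > 2w_v};
7          Let D = V_E ∩ (oracle answer for g(Z) = f(Z ∩ V_E | E));
8          for v in D, as long as f(S|E) < 3ρ do
9              if f(v|E ∪ S) > 2w_v then let w'_v = f(v|E ∪ S) and add v to S;
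10     until f(S|E) ≥ 3ρ;
11     Set w = 0 on A_j, remove S from all blocks, let A_j = S, set w = w' on S;
```

*Proof of Theorem 2.* Each block is feasible and has $w(A_j)<4\rho$. By submodularity, $f(Z)\ge w(Z)$ for all $Z\subseteq A_j$. It remains to bound the two loops.

One of the $m'$ disjoint sets above, say $O$, has $w(O)<4\rho$. As long as $f(E)\le1/4$,

$$f(O\cap V_E|E)\ge 1-f(E)-2w(O)\ge 1/2. \tag{3}$$

Hence $f(D|E)\ge\alpha/2$. If the test in line 10 fails, then $f(D|E)\le3\rho+2w(D)$, so $w(D)\ge\alpha/5$. No element of $D$ belongs to a later $V_E$ of the same inner loop.

The total weight is below $4\rho m$, so there are at most $20\rho m/\alpha$ failures. Together they give $f(E)\le60\rho^2m/\alpha<1/4$, which justifies Eq. (3) by induction.

Line 11 raises the total weight by at least $w'(S)-w(S)-\rho\ge\rho/2$. It therefore runs at most $8m$ times, and at the end every block has value at least $\rho$.

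Finally, suppose $OPT>0$. The best element $v$ of the worst optimal block has $f(v)\le OPT\le nf(v)$. Try all positive guesses $2^if(v)$ with $v\in V$ and $0\le i\le\log_2n$, and abort runs that exceed the bounds above. One guess lies in $[OPT/2,OPT]$. □

## B Proofs for the Tight Example

We first describe the idea. The optimal blocks are hidden random sets, and the oracle answers with large sets called *decoys*. A decoy has low rank, except that each element keeps a small private value. So a whole decoy is valuable, but the part that one block can afford is not.

The reduction would like to submit an objective that ignores the private values. To prevent this, we attach to each decoy a chain of sets $X_0,\dots,X_T$. The first lies in the decoy, and the last looks like a random set. Submodularity will force each set to add little to the decoy and the preceding set.

Throughout, $\delta$ is fixed and $m$ is large in terms of $\delta$. Constants in $O_\delta,\Omega_\delta$ depend only on $\delta$. The symbols $O,\Omega,o$ refer to $n\to\infty$ with $\delta,m,\alpha$ fixed. We use Hoeffding's result [8] that the Chernoff–Hoeffding bounds also hold for sampling without replacement. In particular, a sample of fixed size from at most $n$ numbers in $[0,1]$ has its sum within $n^{0.9}$ of the mean, except with probability $2\exp(-2n^{0.8})$.

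### B.1 The Template

Choose a rational $\beta\in[4\alpha/\delta,5\alpha/\delta]$ and set

$$\begin{gathered}
T=\lceil1/\delta\rceil+1,\quad h=\lceil20T/\delta\rceil,\quad \gamma=m^\delta,\quad u=\lceil\sqrt{m/\alpha}\rceil,\quad \kappa=\frac1{hu},\quad \sigma=\gamma\kappa,\\
K=n/m,\qquad s_t=\kappa^th^T\beta K,\qquad k_t=u^ts_t=h^{T-t}\beta K.
\end{gathered} \tag{4}$$

Take $n$ to be a square for which $K,s_0,\dots,s_T$ are even integers. Note that $\gamma^T\ge\gamma m$, and that $\sigma\to0$ as $m$ grows.

The template consists of $n$ *positions*, divided into the following *classes*:

- $X_{t,j}$, of size $s_t$, for $0\le t\le T$ and $j\in[u^t]$;
- $Y_{t,j}$, of size $s_t-s_{t+1}$, for $0\le t<T$ and $j\in[u^{t+1}]$;
- the remaining *ordinary* positions.

Let $\Lambda$ be the set of non-ordinary positions. Then $|\Lambda|\le(T+1)uk_0\le n/4$. Define

$$X_t=\bigcup_jX_{t,j},\qquad W_{t,j}=Y_{t,j}\cup X_{t+1,j},\qquad D=X_0\cup\bigcup_{t,j}Y_{t,j}.$$

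Thus $|X_t|=k_t$ and $|W_{t,j}|=s_t$.

Let $\Sigma$ be an alphabet with symbols $\bot$, $b_t$ for $t<T$, and one symbol $x_{t,j}$ or $y_{t,j}$ for each non-ordinary class. The following subsets of $\Sigma$ are called *labels*.

| label $a$ | depth | weight $p(a)$ |
|---|---|---|
| $\Sigma$ (the trivial label) | 0 | $1$ |
| $B_t=\{b_t\}\cup\{y_{t,j}:j\in[u^{t+1}]\}$ | 1 | $\sigma$ |
| $\{y_{t,j}\}$ | 2 | $(1-\sigma)\sigma^{t+1}$ |
| $\{x_{t,j}\}$ | 2 | $\sigma^{t+1}$ |

The labels form a tree under inclusion. Each has exactly one *own symbol*, which lies in no smaller label. We omit the braces on singleton labels.

Each position has a random *footprint* $G\subseteq\Sigma$:

- an ordinary position has $\{\bot\}$;
- a position of $X_{t,j}$ has $\{x_{t,j}\}$;
- a position of $Y_{t,j}$ has $\{y_{t,j}\}$ with probability $1-\sigma$, and $\{y_{t,j},x_{t+1,j}\}$ otherwise.

Let $q(a)$ be the probability that the footprint of a uniformly random position meets $a$. Since $uk_0/n=O_\delta(\kappa)$, we have

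$$q(B_t),\,q(x_{0,1})=O_\delta(\kappa),\qquad q(y_{t,j})=O_\delta(\kappa^{t+1}),\qquad q(x_{t+1,j})\le\frac{2\sigma s_t}n=O_\delta(\sigma\kappa^{t+1}).$$

Therefore

$$\frac{p(a)}{q(a)}=\Omega_\delta(\gamma)\ \text{ for all }a\ne\Sigma,\qquad \frac{p(x_{T,j})}{q(x_{T,j})}=\Omega_\delta(\gamma m). \tag{5}$$

### B.2 Combining Many Copies of the Template

Let $Q=\lfloor\exp(n^{1/4})\rfloor$ and $N=Q^3$. A *box* is a product of labels $R=a_1\times\dots\times a_N\subseteq\Sigma^N$. Its *width* is the number of nontrivial labels, and $d(R)$ is the sum of their depths. For a small constant $\theta=\theta(\delta)\le1/6$, fixed in Lemma 1, put

$$\lambda(R)=K\,\theta^{d(R)^2}\prod_ip(a_i). \tag{6}$$

On boxes, $\lambda$ is positive and increases under inclusion.

The indicators of boxes form a basis for the functions on $\Sigma^N$. Indeed, in one coordinate, the coefficient of a label is the value at its own symbol minus the value at its parent's own symbol, if there is a parent. So $\lambda$ extends uniquely to a signed measure. Also, in a $0/1$ function the coefficient of $R$ has absolute value at most $2^{\operatorname{width}(R)}$.

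Suppose boxes $E$ and $R$ intersect, and let $I$ be the smallest box containing both. Their labels are nested in each coordinate, so Eq. (6) gives

$$\lambda(E\cap R)=\theta^{2(d(E)-d(I))(d(R)-d(I))}\,\frac{\lambda(E)\lambda(R)}{\lambda(I)}. \tag{7}$$

At most $2^{d(E)}$ boxes contain a given box $E$.

A family $\mathcal R$ of boxes is *$c$-sparse* if $\sum_{R\in\mathcal R,\,R\subseteq I}\lambda(R)\le c\lambda(I)$ for every box $I$. Let $c_0=2^{10T+7}$.

**Lemma 1 (Marginal Cost of a Box).** *Let $\mathcal R$ be $c_0$-sparse with widths at most $2T$. Let $R_0$ have width at most $2T$ and be incomparable with every member of $\mathcal R$. Then*

$$\tfrac12\lambda(R_0)\le\lambda\big(R_0\setminus\textstyle\bigcup\mathcal R\big)\le\tfrac32\lambda(R_0).$$

*Proof.* Fix a box $E\subseteq R_0$, and consider the $R\in\mathcal R$ with $\emptyset\ne E\cap R\ne E$. Each is incomparable with $E$. In Eq. (7) we therefore have $d(R)-d(I)\ge1$ and $d(E)-d(I)\ge\max\{1,d(E)-4T\}$. Grouping these $R$ by $I$ and using sparsity,

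$$\sum_R\lambda(E\cap R)\le c_0\,2^{d(E)}\theta^{2\max\{1,d(E)-4T\}}\lambda(E)\le 2^{4T+1}c_0\theta^2\lambda(E).$$

Expand $1_{R_0}\prod_{R\in\mathcal R}(1-1_R)$ in the basis of boxes. The coefficient of $R_0$ is $1$. Any other box that occurs is reached from $R_0$ by some number $\ell\ge1$ of strict intersections, so its width is at most $2T(\ell+1)$. In absolute value, these boxes contribute at most

$$\lambda(R_0)\sum_{\ell\ge1}2^{2T(\ell+1)}\big(2^{4T+1}c_0\theta^2\big)^\ell .$$

Choose $\theta$ so that the sum is at most $1/2$. □

A *cover* is a union of boxes. A box inside such a union lies inside one of its members, as we see from the tuple of its own symbols. Hence the family $\mathcal R(U)$ of maximal boxes of a cover $U$ is contained in every family of boxes with union $U$. We call $U$

- *admissible* if $\mathcal R(U)$ is $3$-sparse with widths at most $T$;
- *tame* if $\mathcal R(U)$ is $c_0$-sparse with widths at most $2T$.

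A box of width at most $2T$ has $\lambda(R)=\Omega(n)$. Sparsity at $I=\Sigma^N$ then shows that a tame cover has $O(1)$ maximal boxes. So there are $N^{O(1)}$ tame covers.

**Lemma 2 (Unions and Intersections).** *Let $\mathcal R,\mathcal R'$ be $9$-sparse with widths at most $T$. Any union of boxes of the forms $R$, $R'$ and $R\cap R'$, with $R\in\mathcal R$ and $R'\in\mathcal R'$, is tame.*

*Proof.* By Eq. (7), $\sum_{R\in\mathcal R}\lambda(E\cap R)\le9\cdot2^{d(E)}\lambda(E)$ for every box $E$, and likewise for $\mathcal R'$. Only boxes $I$ of width at most $2T$ need to be checked. Applying the bound twice gives $\sum_{R,R'}\lambda(I\cap R\cap R')\le81\cdot2^{10T}\lambda(I)$. Finally, $81\cdot2^{10T}+18\le c_0$. □

We now define the function. Let $\phi_1,\dots,\phi_N$ be independent uniform bijections from the positions to $V$. The decoys are $D_i=\phi_i(D)$. Independently, let $O_1,\dots,O_m$ be a uniform partition of $V$ into sets of size $K$.

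For $v\in V$, let $G_v=\prod_iG_{v,i}$, where the $G_{v,i}$ are independent footprints of the positions $\phi_i^{-1}(v)$. Let $c_v(U)=\Pr[G_v\subseteq U]$, with the bijections held fixed. Define

$$\operatorname{cost}(U,S)=\lambda(U)+\sum_{v\in S}(1-c_v(U)),\qquad f(S)=\min_{U\text{ admissible}}\operatorname{cost}(U,S). \tag{8}$$

Call the instance *regular* if, for all boxes $R$ of width at most $2T$ and all $S\in\{V,O_1,\dots,O_m\}$,

$$\sum_{v\in S}\Pr[G_v\cap R\ne\emptyset]\le|S|\prod_iq(a_i)+n^{0.95}. \tag{9}$$

The instance is regular with probability $1-o(1)$. To see this, apply Hoeffding's bound class by class to the at most $2T$ relevant bijections, one bijection at a time. Then take a union bound over the $N^{O(1)}$ boxes.

**Lemma 3 (Pruning).** *Let the instance be regular and let $U$ be tame. There is an admissible $U'$ with $\operatorname{cost}(U',S)\le\operatorname{cost}(U,S)$ for all $S$. If the maximal boxes of $U$ have width at most $T$, we can take $U'\supseteq U$ and $\lambda(U')\le\lambda(U)$. Also, no minimizer in Eq. (8) has a maximal box with a label $x_{T,j}$.*

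*Proof.* Suppose $R\in\mathcal R(U)$ has width above $T$ or has a label $x_{T,j}$. By Eq. (5), $\lambda(R)=\Omega_\delta(\gamma)\,n\prod_iq(a_i)$. Deleting $R$ from the family saves at least $\lambda(R)/2$ by Lemma 1. By Eq. (9), it loses strictly less coverage than that. This proves the last claim and lets us assume that all widths are at most $T$.

Now suppose a box $I$ violates $3$-sparsity. Delete the members contained in $I$, one at a time, and add $I$. The box $I$ has width at most $T$ and is incomparable with the remaining members.

By Lemma 1, the deletions save more than $\frac32\lambda(I)$ and the addition costs at most that. The cover grows, no sum in the definition of sparsity increases, and the number of members drops. So the process ends with the required $U'$. □

We will use the following consequence. If $U$ is admissible and $\mathcal B$ is any family of boxes of width at most $T$, there is an admissible $U'\supseteq U\cup\bigcup\mathcal B$ with

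$$\lambda(U')\le\lambda(U)+\tfrac32\sum_{R\in\mathcal B}\lambda(R). \tag{10}$$

To obtain it, take the boxes of $\mathcal B$ in turn. If $R$ is not yet covered, delete the members inside $R$ and add $R$. The result is $4$-sparse, and we apply Lemma 3.

**Lemma 4 (The Function).** *In a regular instance, $f$ is normalized, monotone and submodular, and $f(S)\le|S|$. Moreover, $f(O_j)=K$ for all $j$, and $f(S)\le(T+1)\sigma K+\sigma|S|$ whenever $S\subseteq D_i$.*

*Proof.* By Lemma 1, an admissible $U$ has $\lambda(U)\ge\frac12\sum_{R\in\mathcal R(U)}\lambda(R)\ge0$. The empty cover then gives $f(\emptyset)=0$ and $f(S)\le|S|$. Monotonicity is immediate.

The measure $\lambda$ is modular, and each $c_v$ is monotone and supermodular. Hence

$$\operatorname{cost}(U\cup U',S\cup S')+\operatorname{cost}(U\cap U',S\cap S')\le\operatorname{cost}(U,S)+\operatorname{cost}(U',S').$$

Take $U,U'$ optimal for $S,S'$. By Lemmas 2 and 3, the left side is at least $f(S\cup S')+f(S\cap S')$.

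The cover $\Sigma^N$ has cost $K$. Every other box of width at most $T$ has $\lambda(R)/2\ge\sum_{v\in O_j}\Pr[G_v\cap R\neq\emptyset]$, by Eqs. (5) and (9). So every other admissible cover has cost at least $|O_j|=K$ on $O_j$.

For the last claim, take the $T+1$ boxes of width one with labels $x_{0,1},B_0,\dots,B_{T-1}$ in coordinate $i$. Their union is admissible, has measure at most $(T+1)\sigma K$, and has $c_v\ge1-\sigma$ on $D_i$. □

### B.3 What Value Queries Reveal

Let $\mathcal K\subseteq[N]$ be a set of *known* coordinates, and call the others *hidden*. Define $f_{\mathcal K}$ by restricting Eq. (8) to covers whose maximal boxes are trivial outside $\mathcal K$. It depends only on the known bijections.

We also allow partial knowledge of one hidden coordinate $i$. A *view at level $t$* is a list $X_{t,1},\dots,X_{t,r-1},L$ with $r\le u^t$, where $L$ is either $X_{t,r}$ or some $W_{t,j}$. Its labels are the singleton labels of the classes it contains.

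*Exposing* the view reveals the images $P_1,\dots,P_r$ of these sets under $\phi_i$. It also reveals $\phi_i$ on a fixed set $Z$ of positions, subject to two conditions:

1. At most one position of $Z$ lies outside the view.
2. If $L=W_{t,j}$, then $|Z\cap L|\le s_t/2$ and $|Z\cap X_{t+1,j}|\le1$.

The *visible value* of $S$ is $f_{\mathcal K}(S)$ if there is no view or if $t=T$. Otherwise it is the same minimum with the labels $x_{t,1},\dots,x_{t,r}$ also allowed in coordinate $i$, computed as if $\phi_i(X_{t,\ell})=P_\ell$ for all $\ell\le r$.

In such a cover, every element outside $P_1,\dots,P_r$ is covered as if it were ordinary in coordinate $i$. So the visible value depends only on the known bijections, $t$, and $P_1,\dots,P_r$. In particular, it does not depend on which kind of set $L$ is.

**Lemma 5 (Hidden Structure).** *For each hidden $i$ there is an event "$i$ is quiet for $S$" with the following properties.*

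1. *Fix the other bijections, any exposed data, and $S$. Over the remaining randomness of $\phi_i$, the event fails with probability $\exp(-\Omega(n^{0.8}))$.*
2. *If the instance is regular and every hidden coordinate is quiet for $S$, then $f(S)$ equals the visible value of $S$.*

*Proof.* Fix $i$. For $\omega\in\Sigma$, let $U_\omega\subseteq\Sigma^{N-1}$ be the section of $U$ with symbol $\omega$ in coordinate $i$. Always $U_\bot\subseteq U_\omega$. Let $c'_v(M)=\Pr[\prod_{i'\ne i}G_{v,i'}\subseteq M]$.

Consider sets $M'\subseteq M$, each a section or an intersection of two sections of an admissible cover. Put $z_v=c'_v(M)-c'_v(M')$ for $v\in S$, and $z_v=0$ otherwise. Call $i$ *quiet* if, for all these choices, the sum of $z$ over the image of every class is within $n^{0.9}$ of its conditional mean. The numbers $z_v$ do not depend on $\phi_i$, so Hoeffding's bound and a union bound give property 1.

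For property 2, let $U$ be an inclusion-maximal minimizer for $S$. We argue in three steps.

**Step 1: in a hidden coordinate $i$, only $\Sigma$ and the labels of its view, if any, occur.**

Let $\mathcal H\subseteq\mathcal R(U)$ consist of the boxes with some other label $a_i$. Suppose $\mathcal H\ne\emptyset$, and put $\mu=\sum_{R\in\mathcal H}\lambda(R)=\Omega(n)$.

Delete the boxes of $\mathcal H$. If the view contains $W_{t,j}$, use Eq. (10) to put back each deleted box having $a_i=B_t$, with that label changed to $y_{t,j}$. This change multiplies its measure by at most $\theta$. In total, $\lambda$ falls by at least $\mu/2-\frac32\theta\mu\ge\mu/4$.

Elements in the view and ordinary elements lose no coverage. An element of a class outside the view, with symbol $\omega$, loses at most $z^\omega_v=c'_v(U_\omega)-c'_v(U_\bot)$. Let $\zeta_\omega$ be the sum of $z_v^\omega$ over all unexposed elements of $S$ outside the view.

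For $R\in\mathcal H$, let $R^\circ$ be $R$ with its $i$-th label made trivial. By quietness, adding to $U$ all $R^\circ$ with $\omega\in a_i$ gains at least $\zeta_\omega/2-o(n)$ coverage on ordinary elements. Since $U$ is optimal, Eq. (10) implies

$$\zeta_\omega\le3\sum_{R\in\mathcal H:\ \omega\in a_i}\lambda(R^\circ)+o(n). \tag{11}$$

Let $q_\omega$ be the fraction of positions in the class of $\omega$, so that $\sum_{\omega\in a}q_\omega\le q(a)$. Using quietness again, the coverage lost is at most

$$\sum_\omega2q_\omega\zeta_\omega+o(n)\le6\sum_{R\in\mathcal H}q(a_i)\lambda(R^\circ)+o(n)=O_\delta(\mu/\gamma)+o(n).$$

The last step uses Eq. (5) and $\lambda(R)\ge\theta^{4T^2}p(a_i)\lambda(R^\circ)$. This loss is below $\mu/4$, contradicting optimality.

**Step 2: if the view contains $W_{t,j}$, the sections at $y=y_{t,j}$ and $x=x_{t+1,j}$ are equal.**

Let $U[M,M']$ be $U$ with $(U_y,U_x)$ replaced by $(M,M')$. Each of $M,M'$ will be one of $U_y$, $U_x$, their union, or their intersection.

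These sets are tame covers. To check this, swap the labels $x$ and $y$ in coordinate $i$ of $\mathcal R(U)$. Relabeling scales the measure of all boxes with a given label by one factor, so each of the two relabeled groups is $3$-sparse. The whole swapped family is then $9$-sparse. No label $B_t$ occurs in this coordinate by Step 1, so Lemma 2 applies to $U[M,M']$.

By Eq. (6), there is a signed measure $\psi$ with $\lambda(\{y\}\times M)=(1-\sigma)\psi(M)$ and $\lambda(\{x\}\times M)=\sigma\psi(M)$. Let $\eta(M)$ and $\xi(M)$ be the sums of $c'_v(M)$ over $S\cap\phi_i(Y_{t,j})$ and $S\cap\phi_i(X_{t+1,j})$, respectively. Up to an additive constant, $\operatorname{cost}(U[M,M'],S)$ equals

$$(1-\sigma)\big(\psi(M)-\eta(M)\big)+\sigma\big(\psi(M')-\eta(M\cap M')\big)-\xi(M'). \tag{12}$$

By Lemma 3, no replacement lowers the cost. By maximality, a replacement that strictly enlarges $U$ with widths at most $T$ must raise the cost. There are two scenarios to exclude.

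*Scenario 1: $U_x\not\subseteq U_y$.* Let $\Delta_\psi=\psi(U_x)-\psi(U_x\cap U_y)$, and define $\Delta_\eta,\Delta_\xi\ge0$ in the same way. Since $\eta$ is supermodular, passing to $U[U_x\cup U_y,U_x]$ changes the cost by at most $(1-\sigma)(\Delta_\psi-\Delta_\eta)$. Hence $\Delta_\psi>\Delta_\eta\ge0$.

By inclusion–exclusion over $O(1)$ boxes, $\Delta_\psi/K$ belongs to a finite set that does not depend on $n$. So $\Delta_\psi=\Omega(n)$.

At most a $2\kappa$ fraction of $W_{t,j}\setminus Z$ lies in $X_{t+1,j}$. Quietness therefore gives $\Delta_\xi\le4\kappa\Delta_\eta+o(n)$. Passing to $U[U_y,U_x\cap U_y]$ changes the cost by

$$-\sigma\Delta_\psi+\Delta_\xi\le-(\sigma-4\kappa)\Delta_\psi+o(n)<0,$$

a contradiction.

*Scenario 2: $U_x\subsetneq U_y$.* Let $\Delta=(\psi-\eta)(U_y)-(\psi-\eta)(U_x)$. Passing to $U[U_x,U_x]$ changes the cost by $-(1-\sigma)\Delta$, so $\Delta\le0$. Passing to $U[U_y,U_y]$ then changes it by at most $\sigma\Delta\le0$, contradicting maximality.

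**Step 3: identifying the minimum.**

If the view contains no $W_{t,j}$, Step 1 and the last claim of Lemma 3 finish the proof.

Otherwise, the maximal boxes with labels $y$ and $x$ come in pairs that agree in all other coordinates. Merge each pair into one box with label $x_{t,r}$. The depths agree and $p(y)+p(x)=p(x_{t,r})$, so the measure is unchanged. Each element of $P_r$ has coverage $c'_v(U_x)$, as it would if $P_r$ were the image of $X_{t,r}$.

The sparsity conditions at $y$, $x$ and $x_{t,r}$ are equivalent. Those at $B_t$ follow from those at $y$, and the others are unchanged. Merging thus preserves cost and admissibility in both directions, so $f(S)$ is the visible value. □

### B.4 The Constraint and the Oracle

A set $S$ belongs to $\mathcal C$ if it is of at least one of three kinds:

1. $|S|\le2\sqrt n$;
2. $|S\setminus D_i|\le\sqrt n$ for some $i$;
3. $S\subseteq O_j$ for some $j$.

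This family is down-closed. We describe a simulation of the three oracles that never looks at $O_1,\dots,O_m$.

Attach an independent uniform tag in $[0,1]$ to each bijection. The simulation maintains $\mathcal K$, initially empty, and a set $\mathcal E$ of tagged bijections, initially all of them. It answers value queries by $f_{\mathcal K}$. It accepts a membership query exactly when the set is of kind 1, or of kind 2 with $i\in\mathcal K$. It answers a submitted program as follows.

1. Define the *score* of a bijection $\phi$ as the largest output on an input $\phi(D)\cup H$ with $|H|\le\sqrt n$. Here value queries are answered by $f_{\mathcal K\cup\{i\}}$ with $\phi_i=\phi$. The choice of the hidden index $i$ does not matter.
2. Remove from $\mathcal E$ its highest-scoring part of probability $Q^{-2}$, breaking ties by tags. Add to $\mathcal K$ all hidden coordinates whose tagged bijections were removed.
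3. Return the set with the largest computed output among the sets of kind 1 and the sets $D_i\cup H$ with $i\in\mathcal K$ and $|H|\le\sqrt n$. Newly known decoys are evaluated as in step 1. The other sets are evaluated with the old $f_{\mathcal K}$.

Given the history, the hidden tagged bijections are independent and uniform on $\mathcal E$, and $\Pr[\mathcal E]\ge1-1/Q$. The expected final size of $\mathcal K$ is at most $N/Q$. So with probability $1-o(1)$, at least $N/2$ coordinates stay hidden and every call reveals at least one new coordinate. We assume this below.

**Lemma 6 (Correctness of the Simulation).** *For any reduction with budget $Q$, with probability $1-o(1)$ all simulated answers are legal for $(f,\mathcal C)$. This remains true if $m$ membership queries are appended.*

*Proof.* **Value and membership queries.** Conditioning on $\mathcal E$ at most doubles the failure probability in Lemma 5. So all value answers are correct with probability $1-o(1)$.

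A wrong membership answer requires $|S|>2\sqrt n$. It also requires $S\subseteq O_j$ for some $j$, or $|S\cap D_i|\ge|S|/2$ for a hidden $i$. Since $|D_i|\le n/4$, this has probability at most $(2N+m)e^{-\sqrt n/4}$ per query.

**Test sets.** Consider a call whose program computes $g$. From now on, "hidden" refers to the start of this call. Order each class, and write $X_{t,<r}=X_{t,1}\cup\dots\cup X_{t,r-1}$. We use the following $O(n^2)$ test sets of positions.

- For $t<T$, we use the sets $X_{t,<r}\cup L'$ with $|L'|\le s_t/2$. Here $L'$ is a prefix of $X_{t,r}$, or a prefix of some $Y_{t,j}$ together with at most one position of $X_{t+1,j}$. The *type* of this set is $(t,r,|L'|)$.
- We use the sets $Z$ formed by a prefix of $X_T$ and at most one further position. The type is $(T,|Z|)$.

Each test set $Z$ can be exposed together with a view. In the first case, the view ends in $X_{t,r}$ or $W_{t,j}$. In the second, it consists of all classes of $X_T$.

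Run the program on $\phi_i(Z)$, answering its queries by visible values. For uniform $\phi_i$, the distribution of the output depends only on the type of $Z$. Indeed, for $t<T$ the type determines the distribution of $(P_1,\dots,P_r,\phi_i(Z))$. For $t=T$, the input is a uniform set of the given size and the answers come from $f_{\mathcal K}$.

Consider these runs for all hidden $i$, together with the runs on all sets of kind 1 and all sets $D_i\cup H$. They make $\exp(O(\sqrt n\log n))$ queries in total. Each query is determined by the history and the data exposed for its run. By Lemma 5 and a union bound, every run outputs the true value of $g$, except with probability $\exp(-\Omega(n^{0.8}))$.

The returned set is feasible, so it is legal unless $g$ is normalized, monotone and submodular. Assume that it is. Let $\Gamma$ be the maximum of $g$ over sets of kinds 1 and 2. A coordinate that stays hidden scores no higher than a newly revealed one, so the returned set has value $\Gamma$. It remains to show $g(O_j)\le\Gamma/\alpha$ for all $j$.

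Let $\bar g(Z)$ be the average of $g(\phi_i(Z))$ over hidden $i$. This function is monotone and submodular on the positions. We claim that test sets of the same type satisfy

$$|\bar g(Z)-\bar g(Z')|\le4n\Gamma/Q, \tag{13}$$

outside an event of probability $O(n^2)e^{-Q}$.

To see this, let $g_{\max}$ be the sum of the positive computed outputs on singletons, which is determined by the history. Clip all test outputs to $[0,g_{\max}]$. Conditioning on $\mathcal E$ moves each mean by at most $g_{\max}/Q$. An average of at least $N/2$ independent samples is within $g_{\max}/Q$ of its mean, except with probability $2e^{-Q}$. Under our assumptions $0\le g\le g_{\max}\le n\Gamma$, so clipping changes nothing and Eq. (13) follows.

**The decoy accounts for the whole template.** Let $\Gamma'=\bar g(\Lambda)$, and fix $t<T$. Add the positions of $X_t$ in order, class by class. Their marginal values sum to at most $\Gamma'$.

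Exactly $k_t/2$ of these positions lie in the first half of their class. One of them, say number $\ell+1$ in $X_{t,r}$, has marginal value at most $2\Gamma'/k_t$. Let $Y'$ be the first $\ell$ positions of any $Y_{t,j}$. For each $z\in X_{t+1,j}$,

$$\bar g(z\,|\,D\cup X_t)\le\bar g(z\,|\,X_{t,<r}\cup Y')\le\frac{2\Gamma'}{k_t}+\frac{8n\Gamma}Q. \tag{14}$$

The first inequality is submodularity. The second applies Eq. (13) to both sets in the marginal value.

Sum Eq. (14) over $z$, $j$ and $t$, using $k_{t+1}=k_t/h$. This gives $\bar g(\Lambda|D)\le\delta\Gamma'/10+o(\Gamma)$. Since $\bar g(D)\le\Gamma$, we obtain

$$\Gamma'\le1.1\,\Gamma,\qquad \bar g(\Lambda|D)\le\delta\Gamma/8. \tag{15}$$

**The template accounts for the optimal blocks.** Some position of $X_T$ has marginal value at most $\Gamma'/k_T$ over the preceding prefix. By Eq. (13), every other position satisfies the same bound over that prefix, up to $8n\Gamma/Q$. Let $w_v$ be the average of $g(v|\phi_i(X_T))$ over hidden $i$. Then

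$$\sum_{v\in V}w_v=\sum_z\bar g(z|X_T)\le\frac{n\Gamma'}{k_T}+o(\Gamma)\le\frac{1.2\,m\Gamma}{\beta}.$$

Let $H$ consist of the $\sqrt n$ elements with the largest $w_v$. Every other element has $w_v\le1.2\,m\Gamma/(\beta\sqrt n)$.

The blocks $O_j$ are independent of $f$ and of the simulation, and hence of $w$. By the multiplicative Chernoff bound, $w(O_j\setminus H)\le1.5\,\Gamma/\beta$ for all $j$, except with probability $\exp(-\Omega(\sqrt n))$.

For every hidden $i$, monotonicity and submodularity give

$$g(O_j)\le g(D_i\cup H)+g(\phi_i(\Lambda)|D_i)+\sum_{v\in O_j\setminus H}g(v|\phi_i(X_T)).$$

Averaging over $i$,

$$g(O_j)\le\Gamma\Big(1+\frac\delta8+\frac{3\delta}{8\alpha}\Big)\le\frac\Gamma\alpha. \tag{16}$$

The first inequality uses Eq. (15) and $\beta\ge4\alpha/\delta$. The second uses $\alpha\le1-\delta$. So the answer is legal, and a union bound over the at most $Q$ calls completes the proof. □

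The lower bound now follows from Lemmas 4 and 6.

*Proof of Theorem 1.* Let the $\alpha$-oracle return the simulated answer whenever it is legal, and some legal answer otherwise. Treat the $m$ output blocks as further membership queries.

By Lemma 6, with probability $1-o(1)$ the instance is regular, the real run agrees with the simulation, and every feasible output block is of kind 1 or 2. By Lemma 4, $OPT\ge K$, while each such block has

$$f(A_j)\le(T+1)\sigma K+\sigma|A_j|+2\sqrt n.$$

Disjoint blocks have average size at most $K$. Hence, for a feasible output,

$$\frac1m\sum_jf(A_j)\le(T+3)\sigma K\le\frac\gamma uK\le m^\delta\sqrt{\alpha/m}\cdot OPT.$$

By averaging, we can fix a regular instance and its tags so that the conclusion holds with probability $1-o(1)$ over the coins of the reduction. □
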